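\documentclass[9pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,dsfont,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reg}{\textnormal{regret}^E}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}

\title{Exact Estimation Regret of Bayesian Sampling Algorithms for Channel Selection in Remote State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns remote estimation of an unstable Gauss-Markov process over $M$ Bernoulli channels with unknown reception probabilities. Leong, Quevedo and Liu stated that Thompson sampling and two optimistic variants have estimation regret $\Theta(\log T)$ whenever the best channel is stabilizing. Under that hypothesis, we prove that the realized regret is almost surely $(\cC+o(1))\log T$, with an explicit constant $\cC$. The expected regret, however, is governed by the worst channel. It has the same asymptotics if that channel is stabilizing, grows exponentially if that channel is below the critical probability, and has an explicit polynomial exponent on the boundary. The earlier statement therefore needs correction. We then give a safeguard which yields stability and expected regret at most $(\cC+o(1))\log T$ under the original hypothesis. Its only cost is packet duplication in an arbitrarily small expected number of slots over the infinite horizon.
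\end{abstract}

\section{Introduction}
A sensor that does not know which of its channels is the most reliable has to find out while the estimator is running. Bandit algorithms are a natural tool for this task. For an unstable plant, though, the error covariance grows geometrically during a run of packet losses, so the timing of poor choices matters as well as their number.

The problem was formulated by Leong, Quevedo and Liu \cite{LQL}, building on work on age-of-information bandits \cite{Fatale}. They considered Thompson sampling (TS), optimistic Bayesian sampling (OBS) \cite{May}, and their own stability-aware Bayesian sampling (SBS). Theorems 2 and 4 of \cite{LQL} assert bounded expected error covariance and estimation regret $\Theta(\log T)$ for all three, provided that the best channel is stabilizing. No leading constant is identified. Moreover, the proofs use a recursion \cite[eq.~(6)]{LQL} that treats the selected channel as independent of the current covariance. Both depend on past losses, and we show that this dependence invalidates the two statements.

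Much is known about how often TS uses each arm. Its asymptotic optimality in the mean was proved in \cite{KKM,AG}. Strong laws were obtained in \cite{FGtypical} for Gaussian rewards (see also \cite{Han}) and in \cite{Limit} for Bernoulli rewards. Fan and Glynn \cite{FGfragile} showed that asymptotically optimal algorithms remain on a poor arm with only polynomially small probability, and the exponents $\kappa_j$ used below appear in their lower bound. These results do not determine the estimation regret. For that we need the distribution of loss runs, during which the algorithm keeps adapting.

\emph{Summary of contributions}: The following results hold for TS, OBS and SBS.
\begin{itemize}
\item If the best channel is stabilizing, the realized regret divided by $\log T$ converges almost surely to the constant $\cC$ in \eqref{eq:C}. This hypothesis cannot be weakened (Theorem~\ref{thm:path}).
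\item We find the growth rates of the expected covariance and the expected regret in all three regimes of the worst channel (Theorems~\ref{thm:stab} and~\ref{thm:mean}). Below the critical probability, the exponential rate is the same as if the worst channel were always used.
\item We give a duplication safeguard under which one stabilizing channel suffices for stability and for expected regret at most $(\cC+o(1))\log T$. The expected total number of duplicated slots can be made arbitrarily small (Theorems~\ref{thm:gstab} and~\ref{thm:gmean}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:alg} describe the model and the algorithms. Section~\ref{sec:stab} treats stability and Section~\ref{sec:perf} treats regret. Section~\ref{sec:num} evaluates the formulas in examples, and Section~\ref{sec:concl} concludes.

\emph{Notation}: $D(x,y)$ is the Kullback-Leibler divergence between Bernoulli distributions with means $x$ and $y$. We write $\rho(A)$ for the spectral radius, $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The positive constants $K$ and $c$ may change between occurrences. They may depend on the model and on fixed auxiliary parameters, but not on time indices or run lengths.

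\section{System Model}\label{sec:model}
As in \cite{LQL}, the plant and the sensor are
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with Gaussian noises of covariances $Q$ and $R$, $(A,C)$ observable and $(A,Q^{1/2})$ controllable. The sensor transmits its steady state Kalman estimate, whose error covariance is $\overline P$. We consider unstable plants, and put
$$\lambda\triangleq\rho(A)^2>1,\qquad \theta_c\triangleq1-1/\lambda.$$
Let $d$ be the size of the largest Jordan block of $A$ among the eigenvalues of modulus $\rho(A)$.

There are $M\ge2$ channels. Let $\xi_{m,k}\in\{0,1\}$ indicate whether channel $m$ would deliver a packet in slot $k$. The vectors $\xi_k=(\xi_{m,k})_m$ are i.i.d.\ over time, with arbitrary dependence between channels. We call the channels \emph{nested} if $\xi_{1,k}\ge\dots\ge\xi_{M,k}$. The unknown probabilities $\theta_m=\E[\xi_{m,k}]$ are assumed to be distinct and to lie in $(0,1)$. For the analysis only, we label them so that
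$$\theta_1>\theta_2>\dots>\theta_M,\qquad q_m\triangleq1-\theta_m.$$
Channel $m$ is \emph{stabilizing} if $\theta_m>\theta_c$, that is, if $\lambda q_m<1$. The hypothesis of \cite{LQL} is
\begin{equation}\label{eq:best}
\theta_1>\theta_c.
\end{equation}

In slot $k$ a channel $m_k$ is selected and $\gamma_k=\xi_{m_k,k}$ is observed. With $h(X)=AXA^\top+Q$, the remote error covariance is $P_k=h^{a_k}(\overline P)$, where the age satisfies $a_0=0$ and $a_k=(1-\gamma_k)(a_{k-1}+1)$. Let $P_k^*$ and $a_k^*$ be the same quantities when channel 1 is always used. The \emph{realized regret} and the \emph{estimation regret} of \cite{LQL} are
$$\cR(T)\triangleq\sum_{k=1}^T\tr(P_k-P_k^*),\qquad \reg(T)\triangleq\E[\cR(T)].$$

Put $f(L)=\tr h^L(\overline P)$. Our results involve the constants
\begin{align}
\Gamma&\triangleq\sum_{L\ge0}(L+1)q_1^L\big(f(L+1)-f(L)\big),\nonumber\\
\cC&\triangleq\Gamma\sum_{m=2}^M\frac{\theta_1-\theta_m}{D(\theta_m,\theta_1)},\qquad
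\kappa_j\triangleq\sum_{m<j}\frac{\log q_m}{\log q_j}.\label{eq:C}
\end{align}
Note that $1<\kappa_2<\dots<\kappa_M$.

\subsection{Preliminaries}
The function $f$ is nondecreasing, because $h$ is monotone and $h(\overline P)\ge\overline P$ \cite[Lemma~1]{LQL}. Also,
\begin{equation}\label{eq:f}
f(L)=\Theta(L^{2d-2}\lambda^L).
\end{equation}
Indeed, $\|A^L\|^2$ has this order, and $f(L)\le K\sum_{i\le L}\|A^i\|^2$. If $z$ is the state dimension, controllability gives $h^z(0)\ge cI$, so that $f(L)\ge c\|A^{L-z}\|^2$. In particular, $0<\cC<\infty$ under \eqref{eq:best}.

We use four standard facts. In the first two, $H_T$ counts how many of the adapted events $F_1,\dots,F_T$ occur, and $\Sigma_T$ is the sum of their one-step conditional probabilities.
\begin{itemize}
\item[(F1)] Almost surely, $H_\infty<\infty$ if $\Sigma_\infty<\infty$, and $H_T/\Sigma_T\to1$ otherwise \cite[Sec.~12.15]{Williams}.
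\item[(F2)] $\Pp(H_T\le x/2,\ \Sigma_T\ge x)\le e^{-x/8}$, since $\exp((1-e^{-1})\Sigma_T-H_T)$ is a supermartingale.
\item[(F3)] For $1<p\le2$, a series of martingale differences converges almost surely on the event that their conditional $p$th absolute moments are summable \cite[Thm.~2.17]{HH}.
\item[(F4)] For $1<p<2$, a sum of $n$ centered i.i.d.\ variables with finite $p$th moment is almost surely $o(n^{1/p})$ (Marcinkiewicz-Zygmund).
\end{itemize}

\section{Sampling Algorithms for Channel Selection}\label{sec:alg}
\subsection{Bayesian Sampling}
Suppose that a channel has been used $n$ times with $S$ successes. In each slot we draw $X\sim\textnormal{Beta}(S+1,n-S+1)$, independently across channels. Its mean is $\mu=(S+1)/(n+2)$. The \emph{index} $I$ of the channel is either $X$ or $\max(X,\mu)$, and the past determines which. A channel with the largest index is selected, with ties broken by any causal rule.

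TS always takes $I=X$, OBS always takes the maximum, and SBS takes the maximum when $\mu>\theta_c$. All results below hold for every algorithm of this form.

\begin{lemma}\label{lem:beta}
Let $g(y)=\Pp(X>y)$, $0<y<y'<1$ and $x>0$. Then:\\
(i) $g(y)\le e^{-nD(\mu,y)}$ if $y\ge\mu$, and $\Pp(|I-\mu|\ge x)\le2e^{-2nx^2}$.\\
(ii) $g(y)\ge\frac{1-y}{n+1}e^{-nD(S/n,y)}$ if $n\ge1$, and $g(y)\ge\frac{1-y}2$ if $S\ge ny$.\\
(iii) $g(y)\le\big(\frac{1-y}{1-y'}\big)^{n+1}g(y')$.\\
(iv) $g(\mu)\ge1/e$, and $g(y)\le\Pp(I>y)\le\Pp(I\ge y)\le e\,g(y)$. If $y>\mu$, then $\Pp(I\ge y)=g(y)$.\\
(v) Recording a loss decreases $\mu$ and $g(y)$.
\end{lemma}
\begin{proof}
We have $g(y)=\Pp(\textnormal{Bin}(n+1,y)\le S)$. This gives (v), and gives (iii) by termwise comparison. Since $S\le(n+1)\mu$ and $|I-\mu|\le|X-\mu|$, part (i) follows from the Chernoff bound, Pinsker's inequality and symmetry. For (ii), use $g(y)\ge(1-y)\Pp(\textnormal{Bin}(n,y)\le S)$, the usual lower bound on a binomial point probability, and the fact that $\textnormal{Bin}(n,y)$ has median at most $\lceil ny\rceil$. Finally, a variable with a log-concave density exceeds its mean with probability at least $1/e$ \cite[Lemma~5.4]{LV}, which gives (iv).
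\end{proof}

Let $\cF_s$ be the history of the algorithm through slot $s$. Let $N_m(s)$ and $\mu_m(s)$ be the number of uses and the posterior mean of channel $m$ at that time. Put $\pi_{m,k}=\Pp(m_k=m|\cF_{k-1})$ and $\pi_k=1-\pi_{1,k}$.

For statements about the history alone, we may draw in advance a \emph{table} of independent Bernoulli variables, whose $n$th entry in row $m$ is the outcome of the $n$th use of channel $m$. We write $S_{m,n}$, $\mu_{m,n}$ and $g_{m,n}$ for the quantities formed from the first $n$ entries of row $m$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\Pp(|\mu_{m,n}-\theta_m|>x)\le Ke^{-cnx^2}.
\end{equation}
The conditional law of the next indices given the history is unchanged if we also condition on the table or, in the original model, on the whole array $(\xi_k)$.

\subsection{Duplication Safeguard}
Fix an integer $B\ge1$ and define
\begin{equation}\label{eq:ell}
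\ell_s\triangleq B+\lceil\log(s+1)/\log\lambda\rceil.
\end{equation}
If the last reception was at time $s$ and the next $\ell_s$ packets are lost, the safeguard transmits on all channels until a packet arrives; see Algorithm~\ref{alg:guard}. The learner still records only the outcome on its selected channel. The process $(m_k,\gamma_k)$ is therefore unaffected. We write $\hat a_k$, $\hat P_k$ and $\hat\cR(T)$ for the age, covariance and realized regret with the safeguard.

\begin{algorithm}[t]
\caption{Bayesian sampling with a duplication safeguard}\label{alg:guard}
\begin{algorithmic}[1]
\State $s\gets0$
\For{$k=1,2,\dots$}
\State Select $m_k$ by TS, OBS or SBS
\If{$k-s>\ell_s$} transmit on all channels
\Else{} transmit on channel $m_k$
\EndIf
\State Update the posterior of channel $m_k$ with $\gamma_k=\xi_{m_k,k}$
\If{some copy was received} $s\gets k$
\EndIf
\EndFor
\end{algorithmic}
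\end{algorithm}

\section{Stability of the Remote Estimator}\label{sec:stab}
Define the loss run
$$\cL_{s,L}\triangleq\{\gamma_{s+1}=\dots=\gamma_{s+L}=0\},$$
and let $\cO_{s,L}\subset\cL_{s,L}$ be the event that, in addition, $m_k\ne1$ in at least one of these slots. This section bounds the probabilities of these events and deduces the stability results.

We begin with the probability that all channels better than $j$ are neglected. The next lemma is a variant of \cite[Prop.~1]{KKM}. It uses reciprocal posterior tails as in \cite{AG}, and has the exponent found in \cite{FGfragile}. We will need to know which rows determine the exceptional event.

\begin{lemma}\label{lem:starve}
For every $\epsilon>0$ there is $b\in(0,1/2)$ with the following property. For $j\ge2$ and $s\ge1$ there is an event $E_s^j$, determined by rows $1,\dots,j-1$, such that $\Pp(E_s^j)\le Ks^{-\kappa_j+\epsilon}$ and
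$$\Pp\big(\{\max_{m<j}N_m(s)<s^b\}\setminus E_s^j\big)\le Ke^{-s^c}.$$
\end{lemma}
\begin{proof}
Take $y\in(\theta_j,\theta_{j-1})$. For $m<j$ put $t_m=\log q_m/\log(1-y)>1$ and $Z_m=\sup_n1/g_{m,n}(y)$. The function $D(x,\theta_m)-t_mD(x,y)$ is concave in $x$, zero at $0$ and positive at $y$. Hence, for $x\in[0,y]$ and $0<r<t_m$,
$$D(x,\theta_m)-rD(x,y)\ge(1-r/t_m)D(y,\theta_m)>0.$$
Since $\Pp(S_{m,n}=nx)\le e^{-nD(x,\theta_m)}$, Lemma~\ref{lem:beta}(ii) yields
$$\E[Z_m^r]\le K+K\sum_n(n+1)^{r+1}e^{-cn}<\infty.$$
Let $E_s^j=\{\min_{m<j}Z_m>s^{1-2b}\}$. The $Z_m$ are independent, so Markov's inequality gives the first bound when $y$ is close to $\theta_j$, each $r$ is close to $t_m$, and $b$ is small.

Outside $E_s^j$, in each slot the largest index exceeds $y$ with conditional probability at least $s^{2b-1}$. By (F2), it does so in at least $s^{2b}/2$ of the first $s$ slots, apart from an event of probability $Ke^{-s^c}$. By \eqref{eq:hoef} and Lemma~\ref{lem:beta}(i), apart from another such event, no channel $m\ge j$ with at least $s^b$ uses has an index above $y$ in these $s$ slots. Channels $1,\dots,j-1$ are then used at least $s^{2b}/2-M(s^b+1)$ times in total, which exceeds $Ms^b$ for large $s$.
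\end{proof}

From now on, $\epsilon$ is smaller than $\kappa_2-1$ and than every gap $\theta_j-\theta_{j+1}$, and $b$ is given by Lemma~\ref{lem:starve}. Let $G_s$ be the event that
$$|\mu_m(s)-\theta_m|\le N_m(s)^{-1/4}\quad\text{whenever }N_m(s)\ge s^{b/4}.$$
By \eqref{eq:hoef}, $1-\Pp(G_s)\le Ke^{-s^c}$. Let $G_s^j$ be the part of $G_s$ on which $j$ is the best channel with $N_j(s)\ge s^b$. For large $s$ these events partition $G_s$. By Lemma~\ref{lem:starve},
\begin{equation}\label{eq:G1}
\sum_s\big(1-\Pp(G_s^1)\big)<\infty.
\end{equation}
Put $\delta_s=s^{-b/4}$. On $G_s^j$, up to $s^{b/2}$ further losses change $\mu_j$ by at most $\delta_s$. Before and after such losses, Lemma~\ref{lem:beta}(i) therefore shows that the index $I_j$ of channel $j$ satisfies
\begin{equation}\label{eq:conc}
\Pp(|I_j-\theta_j|\ge3\delta_s\,|\,\text{past})\le e_s\triangleq2e^{-2s^{b/2}}.
\end{equation}

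\begin{lemma}\label{lem:count}
Let $0<\eta<(\theta_1-\theta_2)/2$. There is a function $n_0$ of the table, with all moments finite, such that for $m\ge2$,
$$\E\Big[\sum_{s<T}\ind(G_s^1)\pi_{m,s+1}\Big|\,\textnormal{table}\Big]\le n_0+K+\frac{\log T}{D(\theta_m+\eta,\theta_1-\eta)}.$$
\end{lemma}
\begin{proof}
Let $n_0$ be the least integer such that $\mu_{m,n}\le\theta_m+\eta$ for all $m$ and all $n\ge n_0$. It has an exponential tail by \eqref{eq:hoef}. The left side is the conditional expected number of $s<T$ for which $G_s^1$ holds and $m_{s+1}=m$. Discard the first $n_0+\lceil\log T/D(\theta_m+\eta,\theta_1-\eta)\rceil$ uses of $m$. A later use requires $I_1\le\theta_1-\eta$ or $I_m\ge\theta_1-\eta$. For large $s$, these have conditional probabilities at most $e_s$ and $1/T$, by \eqref{eq:conc} and Lemma~\ref{lem:beta}(i). Now sum over $s$.
\end{proof}

The next lemma is the main estimate. Roughly, with probability $s^{-\kappa_j}$ the algorithm has settled on channel $j$, and a loss run then behaves as it would on that channel. Put $\bar q_j=q_j+\epsilon$ for $j<M$, $\bar q_M=q_M$, and
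$$r_{s,L}\triangleq\sum_{j=2}^Ms^{-\kappa_j+\epsilon}\,\bar q_j^{\,L}.$$

\begin{lemma}\label{lem:run}
There are $s_0$ and numbers $\omega_s\ge0$ with $\sum_{s\le T}\omega_s=O(\log T)$ such that, for $s\ge s_0$ and $1\le L\le s^{b/2}$,
\begin{align}
\Pp(\cL_{s,L})&\le K\bar q_1^{\,L}+Kr_{s,L},\label{eq:runL}\\
\Pp(\cO_{s,L})&\le L\bar q_1^{\,L}\omega_s+Kr_{s,L}.\label{eq:runO}
\end{align}
\end{lemma}
\begin{proof}
Let $\tilde\E_s$ refer to continuing the algorithm from its history at time $s$ with every outcome reported as a loss. For any event $F$ determined by $m_{s+1},\dots,m_{s+L}$,
\begin{equation}\label{eq:forced}
\Pp(F\cap\cL_{s,L}|\cF_s)=\tilde\E_s\Big[\ind(F)\prod_{i=1}^Lq_{m_{s+i}}\Big].
\end{equation}

\emph{Losses needed to discredit a channel}: Fix $j<M$, and put $y=\theta_j-\epsilon/4$ and $q'=q_j+\epsilon/2$. For $m>j$, let $\nu_m$ be the least integer $\nu\ge0$ such that
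$$\frac{S_{m,n}+1}{n+\nu+2}\le y\quad\text{for all }n\ge0.$$
If $\nu_m>\nu$, then $\sup_n(S_{m,n}-yn)>y\nu-1$. For $t=y^{-1}\log(q_m/(1-y))>0$, we have
$$\E[e^{t(S_{m,1}-y)}]=1-y+ye^{-D(y,\theta_m)/y}\le1.$$
The maximal inequality for the nonnegative supermartingale $e^{t(S_{m,n}-yn)}$ gives
$$\Pp(\nu_m>\nu)\le K\big((1-y)/q_m\big)^\nu.$$
Choose an integer $n_1$ with $2Me^{-2n_1(\epsilon/8)^2}\le\epsilon/4$, and define
$$W_j=\prod_{m>j}(q_m/q')^{\nu_m+n_1},\qquad W_M=1.$$
Since $1-y<q'$ and the rows are independent, $\E[W_j^p]<\infty$ for some $p>1$. For $j\ge2$, $W_j$ is independent of $E_s^j$.

\emph{Proof of \eqref{eq:runL}}: Fix a table and a history in $G_s^j$, with $j<M$. In the product in \eqref{eq:forced}, replace by $q'$ the factors belonging to the first $\nu_m+n_1$ uses, within the run, of each channel $m>j$. Call the resulting factors $Y_i$. The original product is at most $W_j\prod_iY_i$.

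We have $Y_i\le1$. Moreover, $Y_i\le q'$ unless the selected channel is some $m>j$ with at least $n_1$ recorded uses and posterior mean at most $y$. Such a selection requires $I_j\le y+\epsilon/8$ or $I_m\ge y+\epsilon/8$. For large $s$, its conditional probability is at most $e_s+\epsilon/4\le\epsilon/2$. Thus each $Y_i$ has conditional mean at most $\bar q_j$, and
\begin{equation}\label{eq:cond}
\Pp(\cL_{s,L}|\cF_s)\le W_j\bar q_j^{\,L}\quad\text{on }G_s^j.
\end{equation}
The bound $q_M^L$ holds on every history, so \eqref{eq:cond} also holds for $j=M$.

Apply \eqref{eq:cond} on $G_s^1$ and on each $G_s^j\cap E_s^j$, $j\ge2$. By independence, the latter event contributes at most $\E[W_j]\Pp(E_s^j)\bar q_j^{\,L}$. The remaining event contributes at most $Ke^{-s^c}q_M^L\le Kr_{s,L}$. This proves \eqref{eq:runL}.

\emph{Proof of \eqref{eq:runO}}: Only the contribution of $G_s^1$ needs to be refined. We claim that on $G_s^1$, in every slot of the run, a channel other than 1 is selected with conditional probability at most
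$$u_s=K\pi_{s+1}+Ke^{-s^c}.$$
By \eqref{eq:conc}, it suffices to bound the probability that $I_m\ge\theta_1-3\delta_s$, for each $m\ge2$. If $N_m(s)\ge s^{b/4}$, it is at most $Ke^{-s^c}$ by Lemma~\ref{lem:beta}(i),(v). Otherwise $(N_m(s)+1)\delta_s\le2$. With $g=g_{m,N_m(s)}$, Lemma~\ref{lem:beta}(iii)--(v) then bounds it by
$$e\,g(\theta_1-3\delta_s)\le Kg(\theta_1+3\delta_s)\le K\pi_{s+1}/(1-e_s).$$
The last step holds because $m_{s+1}\ne1$ if $I_m>\theta_1+3\delta_s>I_1$ in slot $s+1$. This proves the claim.

A union bound over the slot of the suboptimal use, and successive conditioning of the $Y_i$, now give
$$\Pp(\cO_{s,L}|\cF_s)\le W_1Lu_s\bar q_1^{\,L-1}\quad\text{on }G_s^1.$$
Set $\omega_s=\E[W_1u_s\ind(G_s^1)]/\bar q_1$ for $s\ge s_0$, and $\omega_s=0$ otherwise. Lemma~\ref{lem:count} and H\"older's inequality give
$$\sum_{s<T}\omega_s\le K\E[W_1(n_0+1+\log T)]=O(\log T).\qedhere$$
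\end{proof}

Runs much longer than the preceding history need a separate bound.

\begin{lemma}\label{lem:long}
If $L\ge(s+1)^{1+\epsilon}$, then $\Pp(\cL_{s,L})\le Kq_M^Le^{-L^c}$.
\end{lemma}
\begin{proof}
We may take $L$ large. Let $U$ count the slots of the run that avoid channel $M$. The product in \eqref{eq:forced} is at most $q_M^L(q_{M-1}/q_M)^U$. Put $l=L^{\epsilon/(2+2\epsilon)}$, so that $(s+1)/L\le l^{-2}$. It suffices to show that, under forced losses, $U\le l$ has probability at most $Ke^{-cl}$.

By \eqref{eq:hoef}, apart from an event of that probability, $N_1(s)<l$ or $\mu_1(s)\ge\theta_1/2$. In either case the posterior mean of channel 1 stays at least $1/(2l+2)$ while at most $l$ slots have avoided $M$. Under the same condition, in the second half of the run channel $M$ has at least $L/3$ uses and at most $s$ successes. Its posterior mean is then at most $3l^{-2}$.

By Lemma~\ref{lem:beta}(iv) for $I_1$ and Markov's inequality for $I_M$, each such slot avoids $M$ with conditional probability at least $1/e-O(1/l)\ge1/4$. Now apply (F2) with $x=L/10$.
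\end{proof}

Suppose that $\theta_M\ge\theta_c$, and take $\epsilon$ so small that $\lambda\bar q_{M-1}<1$. Then, for all $s\ge0$ and $L\ge1$,
\begin{equation}\label{eq:all}
\begin{aligned}
\lambda^L\Pp(\cL_{s,L})&\le Ke^{-cL}+K\varrho_{s,L},\\
\lambda^L\Pp(\cO_{s,L})&\le Ke^{-cL}\omega_s+K\varrho_{s,L},
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:rho}
\varrho_{s,L}=\frac{e^{-L^c}}{(s+1)^{\kappa_2-\epsilon}}+\frac{\ind\big(\theta_M=\theta_c,\ L<(s+1)^{1+\epsilon}\big)}{(s+1)^{\kappa_M-\epsilon}}.
\end{equation}
For $s\ge s_0$ and $L\le s^{b/2}$, this is Lemma~\ref{lem:run}. If $\theta_M>\theta_c$, the other pairs are covered by $\Pp(\cL_{s,L})\le q_M^L$. If $\theta_M=\theta_c$, then $\lambda^L\Pp(\cL_{s,L})$ is nonincreasing in $L$, and it is at most $Ks^{-\kappa_M+\epsilon}$ at $L=\lfloor s^{b/2}\rfloor$. Together with Lemma~\ref{lem:long}, this covers all but finitely many pairs, and those are absorbed in $K$.

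We now turn to lower bounds. Part (ii) below uses the mechanism of \cite{FGfragile}, in which the better arms fail at their first uses.

\begin{lemma}\label{lem:lower}
(i) For large $k$, with $J=\lceil\sqrt{k\log k}\rceil$,
$$\Pp(a_k\ge k-J)\ge q_M^ke^{-KJ}.$$
(ii) For every $\epsilon>0$ there is $\delta>0$ such that, for large $k$ and all $1\le L\le\delta k$,
$$\Pp(a_k\ge L)\ge q_M^Lk^{-\kappa_M-\epsilon}.$$
\end{lemma}
\begin{proof}
Put $s=k-L$. Let $\mathbb Q$ be the law of the history when channels $1,\dots,M-1$ always fail, while channel $M$ behaves normally through slot $s$ and always fails afterwards. Let $F=\{\max_{m<M}N_m(k)\le n\}$. Comparing likelihoods gives
\begin{equation}\label{eq:com}
\Pp(a_k\ge L)\ge q_M^L\Big(\prod_{m<M}q_m\Big)^n\mathbb Q(F).
\end{equation}
For $J\le s$, let $F_0$ be the event that the first $J$ slots are successful uses of channel $M$. In each of these slots, $I_M>3/4$ and all other indices are below $3/4$ with conditional probability at least $\frac14(\frac34)^{M-1}$. Hence $\mathbb Q(F_0)\ge c^J$.

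Given $y>1/(n+2)$, call a slot in $(J,k]$ \emph{exceptional} if $I_M\le y$, or if $I_m>y$ for a channel $m<M$ that has already been used $n$ times. On $F_0$, the absence of exceptional slots implies $F$. In any slot, the second alternative has conditional probability at most $M(1-y)^n$.

(i) Take $s=J$, $y=J/(4k)$ and $n=\lceil2y^{-1}\log k\rceil=O(J)$. On $F_0$, channel $M$ has $J$ successes. So $I_M\le y$ has conditional probability at most $\Pp(\textnormal{Bin}(k,y)>J)\le(e/4)^J$. Thus $\mathbb Q(F|F_0)\ge1-k(e/4)^J-M/k$, and \eqref{eq:com} gives the result.

(ii) Choose $y<y'<\theta_M$ and $\delta>0$ such that $(1-\delta)y'>y$ and
$$(1+\delta)\sum_{m<M}\frac{\log q_m}{\log(1-y)}<\kappa_M+\epsilon.$$
Take $n=\lceil(1+\delta)\log k/|\log(1-y)|\rceil$ and $J=\lceil\sqrt{\log k}\rceil$. Given $F_0$, the event $F_1=\{S_{M,i}\ge y'i\text{ for all }i\}$ has probability at least $c$, since a random walk with positive drift stays nonnegative with positive probability.

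Condition on $F_0$ and on a table in $F_1$. In any slot $t>J$ up to and including the first exceptional one, channel $M$ has at least $\max(J,t-1-Mn)$ uses. Its posterior mean is at least
$$y'\min\Big(\frac J{J+2},\frac{(1-\delta)k-Mn}{k+2}\Big)\ge y+c.$$
By Lemma~\ref{lem:beta}(i), an exceptional slot occurs with probability at most $Kne^{-cJ}+Mk^{-\delta}\to0$. So $\mathbb Q(F)\ge k^{-o(1)}$ uniformly in $L$, and \eqref{eq:com} completes the proof.
\end{proof}

\begin{theorem}\label{thm:stab}
Under TS, OBS and SBS:\\
(i) If $\theta_M>\theta_c$, then $\E[P_k]$ is bounded.\\
(ii) If $\theta_M=\theta_c$, then $\tr\E[P_k]=k^{(2d-1-\kappa_M)^++o(1)}$. It is bounded if $\kappa_M>2d-1$, and in particular if $d=1$.\\
(iii) If $\theta_M<\theta_c$, then
$$\log\tr\E[P_k]=k\log(\lambda q_M)+O\big(\sqrt{k\log k}\big).$$
\end{theorem}
\begin{proof}
By \eqref{eq:f},
\begin{equation}\label{eq:EP}
\tr\E[P_k]\le K+K\sum_{L=1}^kL^{2d-2}\lambda^L\Pp(a_k=L).
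\end{equation}
The bound $\Pp(a_k=L)\le q_M^L$ gives (i) and the upper bound in (iii). Lemma~\ref{lem:lower}(i) gives the lower bound in (iii).

For (ii), insert \eqref{eq:all} with $s=k-L$. The indicator in \eqref{eq:rho} forces $k\le2(s+1)^{1+\epsilon}$, so that
$$\tr\E[P_k]\le K+Kk^{2d-1-(\kappa_M-\epsilon)/(1+\epsilon)}.$$
Conversely, $f(a)\ge c\sum_{L\le a}L^{2d-2}\lambda^L$ for large $a$. Summing Lemma~\ref{lem:lower}(ii) over $\delta k/2\le L\le\delta k$ therefore gives
\begin{equation}\label{eq:critlow}
\E[f(a_k)\ind(a_k\ge\delta k/2)]\ge ck^{2d-1-\kappa_M-\epsilon}.
\end{equation}
Also $\tr\E[P_k]\ge q_1\tr Q>0$. Since $\epsilon$ is arbitrary, (ii) follows.
\end{proof}

Thus \eqref{eq:best} alone does not give stability. With the safeguard it does.

\begin{theorem}\label{thm:gstab}
Suppose that \eqref{eq:best} holds. Under Algorithm~\ref{alg:guard}, $\E[\hat P_k]$ is bounded. The expected total number of duplicated slots is finite, and it tends to zero as $B\to\infty$.
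\end{theorem}
\begin{proof}
Take $\epsilon$ so small that $\lambda\bar q_1<1$, and $s_1\ge s_0$ such that $\ell_s\le s^{b/2}$ for $s\ge s_1$. A duplicated packet is lost with conditional probability at most $q_1$. Hence
$$\Pp(\hat a_{s+L}=L)\le\Pp(\cL_{s,L\wedge\ell_s})\,q_1^{(L-\ell_s)^+}.$$
By \eqref{eq:runL},
\begin{equation}\label{eq:ghat}
\lambda^L\Pp(\hat a_{s+L}=L)\le Ke^{-cL}+K\hat\varrho_{s,L},
\end{equation}
where $\hat\varrho_{s,L}=\lambda^Lq_1^{(L-\ell_s)^+}r_{s,L\wedge\ell_s}$, with the last factor replaced by 1 for $s<s_1$. We claim that, for small $\epsilon$,
\begin{equation}\label{eq:gsum}
\sum_{s\ge0}\sum_{L\ge1}L^{2d-2}\hat\varrho_{s,L}<\infty.
\end{equation}
Since $\lambda q_1<1$, every inner sum is finite. For $s\ge s_1$ it is at most
$$K\ell_s^{2d-1}\sum_{j\ge2}s^{-\kappa_j+\epsilon}\max(1,\lambda\bar q_j)^{\ell_s}.$$
Write $x=\log\lambda$ and $x_j=-\log q_j$, so that \eqref{eq:best} reads $x_1>x$. By \eqref{eq:ell}, as $\epsilon\to0$ the exponent of $s$ in the $j$th term tends to $-\kappa_j+(1-x_j/x)^+$. If $x_j\ge x$, this equals $-\kappa_j<-1$. Otherwise it is at most
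\begin{equation}\label{eq:amgm}
1-\frac{x_j}{x}-\frac{x_1}{x_j}\le1-2\sqrt{\frac{x_1}{x}}<-1.
\end{equation}
This proves \eqref{eq:gsum}. Inserting \eqref{eq:ghat} in \eqref{eq:EP}, written for $\hat a_k$, gives stability.

The expected number of duplicated slots is at most $\theta_1^{-1}\sum_s\Pp(\cL_{s,\ell_s})$. For $s\ge s_1$, \eqref{eq:runL} bounds the summand by $K\bar q_1^{\,\ell_s}+Ks^{-\kappa_2+\epsilon}$. This is summable because $\lambda\bar q_1<1$. Each summand decreases to zero as $B\to\infty$, so the last assertion follows by dominated convergence.
\end{proof}

\begin{remark}
Some resource beyond one channel per slot is needed to cover all of \eqref{eq:best}. Along the history consisting only of losses, the choices of a policy do not depend on the channel statistics. For $M=2$, the average of $\Pp(a_k=k)$ over the two labelings is therefore at least $(q_1q_2)^{k/2}$. So one labeling is unstable if $\lambda\sqrt{q_1q_2}>1$, which is compatible with \eqref{eq:best}.
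\end{remark}

\section{Performance Bounds}\label{sec:perf}
We first describe the times at which a channel $m\ge2$ is explored. Let $\tau_n$ be the time of its $n$th use, and put $p_n=g_{m,n}(\theta_1)$ and $D_m=D(\theta_m,\theta_1)$. For TS, the next lemma is essentially known: see \cite{Limit,FGtypical} for the almost sure statements and \cite{KKM,AG} for the mean. We follow the same route in order to include OBS and SBS.

\begin{lemma}\label{lem:slln}
Almost surely, $\pi_{m,k}=(1+o(1))p_{N_m(k-1)}$,
$$p_n=e^{-nD_m+o(n)},\qquad\tau_n=e^{nD_m+o(n)},$$
and both $N_m(T)/\log T$ and $\sum_{k\le T}\pi_{m,k}/\log T$ tend to $1/D_m$. The first of these limits also holds in $L^1$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:count} and \eqref{eq:G1} give
\begin{equation}\label{eq:EN}
\limsup_{T\to\infty}\E[N_m(T)]/\log T\le1/D_m.
\end{equation}
Markov's inequality and the Borel-Cantelli lemma along $T=2^i$ then show that $N_m(T)=O(\log^3T)$ almost surely. By \eqref{eq:G1}, $G_s^1$ holds for all large $s$.

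Every channel is used infinitely often. Otherwise, fix $y\in(\theta_1,1)$. A channel with a frozen posterior has index above $y$ with conditional probability bounded away from zero, while for channels used infinitely often this probability tends to zero. This contradicts (F1). Hence all posteriors concentrate at the true values, and Lemma~\ref{lem:beta}(i),(ii) gives the asymptotics of $p_n$.

With $g=g_{m,N_m(s)}$, \eqref{eq:conc} now gives, for large $s$,
$$(1-o(1))g(\theta_1+3\delta_s)\le\pi_{m,s+1}\le g(\theta_1-3\delta_s)+e_s.$$
Since $N_m(s)\delta_s\to0$, Lemma~\ref{lem:beta}(iii) gives $g(\theta_1\pm3\delta_s)/g(\theta_1)\to1$. Also $e_s=o(g(\theta_1))$, because $g(\theta_1)\ge q_1^{N_m(s)+1}$. This proves the first assertion.

Let $V_n=\sum_{\tau_n<k\le\tau_{n+1}}\pi_{m,k}$. Conditioning slot by slot gives $\E[V_n]=1$ and
$$\Pp(V_n\le x)=\E\Big[\sum_{\tau_n<k\le\tau_{n+1}}\pi_{m,k}\ind\Big(\sum_{\tau_n<i\le k}\pi_{m,i}\le x\Big)\Big]\le x.$$
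So $n^{-2}\le V_n\le n^2$ eventually, and
$$\tau_{n+1}-\tau_n=(1+o(1))V_n/p_n=e^{nD_m+o(n)}.$$
The assertions about $\tau_n$ and $N_m(T)$ follow, and (F1) gives the one about $\sum\pi_{m,k}$. Convergence in $L^1$ follows from \eqref{eq:EN} and the lemmas of Fatou and Scheff\'e.
\end{proof}

We next show that exploration times see time averages of the channel process, in analogy with the property of Poisson arrivals in \cite{Wolff}. Let $\Psi_k\ge0$ be functions of the whole array $(\xi_i)$, possibly involving future slots. We say that $(\Psi_k)$ \emph{has average} $\psi<\infty$ if, for some $c\in(0,1)$, almost surely
$$\sum_{k\le T}\Psi_k=\psi T+O(T^{1-c}).$$

\begin{lemma}\label{lem:pasta}
Suppose that $(\Psi_k)$ has average $\psi$, and that $(\Psi_k^p)$ has an average for some $p\in(1,2]$. Then, for $m\ge2$, almost surely
$$\frac1{\log T}\sum_{k\le T}\ind(m_k=m)\Psi_k\to\frac\psi{D_m}.$$
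\end{lemma}
\begin{proof}
Uniformly in $T$,
$$p_n\Big|\sum_{\tau_n<k\le\tau_{n+1}\wedge T}(\Psi_k-\psi)\Big|=O(p_n\tau_{n+1}^{1-c}),$$
which is summable in $n$ by Lemma~\ref{lem:slln}. Hence
$$\sum_{k\le T}p_{N_m(k-1)}\Psi_k=\psi\sum_{k\le T}p_{N_m(k-1)}+O(1).$$
All terms are nonnegative, so Lemma~\ref{lem:slln} gives
$$\sum_{k\le T}\pi_{m,k}\Psi_k=(\psi/D_m+o(1))\log T.$$
In the same way, $\sum_{k\le T}\pi_{m,k}\Psi_k^p=O(\log T)$. Grouping terms by dyadic ranges of $\log k$ shows that $\sum_k\pi_{m,k}\Psi_k^p/\log^p(k+1)<\infty$.

Now condition on the array $(\xi_i)$. The variables
$$\big(\ind(m_k=m)-\pi_{m,k}\big)\Psi_k/\log(k+1)$$
are martingale differences, with conditional $p$th absolute moments at most $2\pi_{m,k}\Psi_k^p/\log^p(k+1)$. Their series converges by (F3), and Kronecker's lemma finishes the proof.
\end{proof}

\begin{theorem}\label{thm:path}
Suppose that \eqref{eq:best} holds. Then, under TS, OBS and SBS,
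$$\lim_{T\to\infty}\frac{\cR(T)}{\log T}=\cC\quad\text{almost surely}.$$
If \eqref{eq:best} fails and the channels are nested, the limit is $+\infty$.
\end{theorem}

The idea is that explorations are eventually far apart. Each one then alters a single outcome in a stretch where channel 1 is otherwise used, and Lemma~\ref{lem:pasta} averages the resulting costs.

\begin{proof}
Let $a'_k$ be the number of consecutive losses on channel 1 immediately after slot $k$.

\emph{Time averages}: Let $\Psi_k=\phi(a^*_{k-1},\xi_k,a'_k)$, where $0\le\phi(a,\xi,a')\le K\lambda_1^{a+a'}$ and $1\le\lambda_1<1/q_1$. We show that $(\Psi_k)$ has average $\E[\phi(a,\xi_1,a')]$, where the three arguments are independent and $\Pp(a\ge i)=\Pp(a'\ge i)=q_1^i$.

The successes of channel 1 split the array into i.i.d.\ cycles with geometric lengths $l_i$. The sum of $\Psi_k$ over cycle $i$ depends only on cycles $i$ and $i+1$, and it is at most $Kl_i\lambda_1^{l_i+l_{i+1}}$. It therefore has a finite moment of some order in $(1,2)$. Apply (F4) to the odd cycle sums, the even cycle sums, and the lengths. Since $\Psi_k\ge0$, we can interpolate between cycle ends, so an average exists. After the first cycle, $\Psi_k$ agrees with its two-sided stationary version, and the ergodic theorem identifies the average.

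\emph{Separation of explorations}: By Lemma~\ref{lem:slln}, $\pi_k=k^{-1+o(1)}$, and the use times of each channel $m\ge2$ grow exponentially. Hence, almost surely,
$$\sum_{t:\,m_t\ne1}\ \sum_{t<k\le t+\sqrt t}\pi_k\le\sum_{t:\,m_t\ne1}t^{-1/2+o(1)}<\infty.$$
By (F1), only finitely many suboptimal uses $t$ are followed by another within $\sqrt t$ slots. By the Borel-Cantelli lemma, also $a_k^*+a'_k=O(\log k)$ almost surely.

\emph{Cost of one exploration}: Consequently, for every sufficiently late $k$ with $m_k=m\ne1$, the actual and benchmark ages agree at time $k-1$ and again at time $k+a'_k+1$. In between, only the outcome in slot $k$ can differ. These slots contribute $(\xi_{1,k}-\xi_{m,k})\Phi(a^*_{k-1},a'_k)$ to the regret, where
$$\Phi(a,a')=\sum_{i=0}^{a'}\big(f(a+1+i)-f(i)\big).$$
All other sufficiently late slots contribute zero.

The increment $f(L+1)-f(L)$ occurs in $\Phi(a,a')$ once for each $i\in\{0,\dots,L\}$ with $a'\ge i$ and $a\ge L-i$. Each of these events has probability $q_1^L$, so $\E[\Phi(a,a')]=\Gamma$.

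Under \eqref{eq:best}, \eqref{eq:f} shows that the first step applies to $(\xi_{1,k}-\xi_{m,k})^+\Phi$ and $(\xi_{m,k}-\xi_{1,k})^+\Phi$, and also to their $p$th powers for $p$ close to 1. By Lemma~\ref{lem:pasta}, the contributions of the uses of $m$ up to time $T$ sum to
$$\big(\Gamma(\theta_1-\theta_m)/D_m+o(1)\big)\log T.$$
This also shows that the contribution of a single use at time $k$ is $o(\log k)$. Cutting off the last contribution at time $T$ therefore does not change the limit. Summing over $m$ gives $\cC$.

\emph{Failure of \eqref{eq:best}}: For nested channels, $a_k\ge a_k^*$. Thus $\cR(T)\ge\sum_{k\le T}\ind(m_k=2)\Psi_k$ for the bounded sequence
$$\Psi_k=(\xi_{1,k}-\xi_{2,k})\ind(a^*_{k-1}\le L_0)\big(f(a^*_{k-1}+1)-f(0)\big).$$
If $\lambda q_1\ge1$, its average tends to infinity with $L_0$, by \eqref{eq:f}. Lemma~\ref{lem:pasta} completes the proof.
\end{proof}

We can now determine the estimation regret itself.

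\begin{theorem}\label{thm:mean}
Under TS, OBS and SBS:\\
(i) If $\theta_M>\theta_c$, or if $\theta_M=\theta_c$ and $\kappa_M>2d$, then
$$\reg(T)=(\cC+o(1))\log T.$$
(ii) If $\theta_M=\theta_c$ and $\kappa_M\le2d$, then
$$\reg(T)=T^{2d-\kappa_M+o(1)}.$$
(iii) If $\theta_M<\theta_c$, then
$$\log\reg(T)=T\log(\lambda q_M)+O\big(\sqrt{T\log T}\big).$$
\end{theorem}
\begin{proof}
The estimation regret depends on the channels only through their marginals. We may therefore take them nested, so that $a_k\ge a_k^*$ for all $k$.

\emph{Upper bound for $\theta_M\ge\theta_c$}: If $a_k=L>a_k^*$, then $\cO_{k-L,L}$ occurs. Let $N_{\rm sub}(T)=T-N_1(T)$. Each suboptimal use lies in at most $L$ windows of length $L$. Thus, for every integer $L_0\ge1$,
\begin{equation}\label{eq:split}
\cR(T)\le L_0^2f(L_0)N_{\rm sub}(T)+\cR'(T),
\end{equation}
where $\cR'(T)=\sum_{s<T}\sum_{L>L_0}f(L)\ind(\cO_{s,L})$. By \eqref{eq:f} and \eqref{eq:all}, for $T\ge2$,
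\begin{equation}\label{eq:tail}
\E[\cR'(T)]\le Ke^{-cL_0}\log T+K\sum_{s<T}\sum_{L\ge1}L^{2d-2}\varrho_{s,L}.
\end{equation}
The first term of \eqref{eq:rho} contributes a bounded amount to the double sum. The second, when present, contributes at most
\begin{equation}\label{eq:poly}
K\sum_{s=1}^Ts^{2d-1-\kappa_M+2d\epsilon}.
\end{equation}

\emph{Part (i)}: For small $\epsilon$, the double sum in \eqref{eq:tail} is bounded. By Lemma~\ref{lem:slln},
$$\big(\cR(T)\wedge L_0^2f(L_0)N_{\rm sub}(T)\big)/\log T$$
is uniformly integrable. By Theorem~\ref{thm:path}, its almost sure limit is at most $\cC$. Hence \eqref{eq:split} and \eqref{eq:tail} give
$$\limsup_{T\to\infty}\reg(T)/\log T\le\cC+Ke^{-cL_0}.$$
Let $L_0\to\infty$. Theorem~\ref{thm:path} and Fatou's lemma give the matching lower bound.

\emph{Part (ii)}: The upper bound follows from \eqref{eq:EN} and \eqref{eq:split}--\eqref{eq:poly}. Since $\theta_1>\theta_c$, the variables $f(a_k^*)$ have bounded moments of some order above 1. Also $\Pp(a_k\ge\delta k/2)\le q_M^{\delta k/2}$. H\"older's inequality gives $\E[f(a_k^*)\ind(a_k\ge\delta k/2)]\le Ke^{-ck}$. By \eqref{eq:critlow} and $a_k\ge a_k^*$,
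$$\E[f(a_k)-f(a_k^*)]\ge ck^{2d-1-\kappa_M-\epsilon}-Ke^{-ck}.$$
Summing over $T/2\le k\le T$ gives the lower bound.

\emph{Part (iii)}: We have
$$\tr\E[P_T]-\tr\E[P_T^*]\le\reg(T)\le\sum_{k\le T}\tr\E[P_k],$$
and $\tr\E[P_T^*]\le KT^{2d-1}\max(1,\lambda q_1)^T$. Since $\lambda q_M>\max(1,\lambda q_1)$, Theorem~\ref{thm:stab}(iii) gives the result.
\end{proof}

Finally, the safeguard extends the logarithmic upper bound, with the same constant, to the whole region \eqref{eq:best}.

\begin{theorem}\label{thm:gmean}
Suppose that \eqref{eq:best} holds. Under Algorithm~\ref{alg:guard} with any $B\ge1$, $\hat\cR(T)/\log T\to\cC$ almost surely, and
$$\E[\hat\cR(T)]\le(\cC+o(1))\log T.$$
For nested channels, $\E[\hat\cR(T)]=(\cC+o(1))\log T$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:gstab}, almost surely only finitely many slots are duplicated. So $\hat\cR(T)-\cR(T)$ is eventually constant, and Theorem~\ref{thm:path} gives the almost sure limit.

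The law of $(m_k,\gamma_k,\hat a_k)_k$ depends on the channels only through the $\theta_m$ and $\theta_0\triangleq\Pp(\max_m\xi_{m,k}=1)\ge\theta_1$. To compute the mean, we may thus take i.i.d.\ uniform variables $U_k$, put $\xi_{m,k}=\ind(U_k\le\theta_m)$, and let a duplicated packet arrive when $U_k\le\theta_0$. The almost sure limit holds in this realization for the same reason.

Suppose that $\hat a_{s+L}=L>a^*_{s+L}$. Then channel 1 succeeded in one of the slots $s+1,\dots,s+L$. That slot was not duplicated, and it used a suboptimal channel. Thus $\cO_{s,L\wedge\ell_s}$ occurred, and channel 1 failed in the remaining $(L-\ell_s)^+$ slots. By \eqref{eq:runO},
$$\lambda^L\Pp(\hat a_{s+L}=L>a^*_{s+L})\le Ke^{-cL}\omega_s+K\hat\varrho_{s,L}.$$
Consequently \eqref{eq:split} and \eqref{eq:tail} hold for $\hat\cR(T)^+$, with these events in place of $\cO_{s,L}$ and $\hat\varrho$ in place of $\varrho$. The double sum is bounded by \eqref{eq:gsum}. The argument for Theorem~\ref{thm:mean}(i) now gives $\E[\hat\cR(T)^+]/\log T\to\cC$, which proves the upper bound. For nested channels $\theta_0=\theta_1$, so $\hat\cR(T)\ge0$ and equality follows.
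\end{proof}

\begin{remark}
For nested channels, duplication is never better than using channel 1. The gain in Theorem~\ref{thm:gmean} therefore does not rely on channel diversity. The threshold \eqref{eq:ell} is late enough to be reached only finitely often. By \eqref{eq:amgm}, it is also early enough to make the cost of settling on any wrong channel summable.
\end{remark}

\section{Numerical Examples}\label{sec:num}
The values in this section come from the formulas above, not from simulation. For a scalar plant, $d=1$ and
$$\Gamma=\frac{h(\overline P)-\overline P}{(1-\lambda q_1)^2}.$$

The first setting in \cite[Table~I]{LQL} has $A=1.45$, $C=Q=R=1$ and reception probabilities $(0.8,0.75,0.55,0.5)$. Here $\theta_c\approx0.524$, $\overline P\approx0.714$, $\Gamma\approx5.32$ and $\cC\approx51.6$. The realized regret is almost surely asymptotic to $\cC\log T$, while the expected regret is $1.05125^{T+o(T)}$. With the safeguard, the expected regret is at most $(\cC+o(1))\log T$.

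All nine settings in that table satisfy $\theta_M<\theta_c<\theta_1$, so the same contrast holds in each. The runs in Lemma~\ref{lem:lower}(i) have exponentially small probability, and a Monte Carlo average will essentially never contain one.

For the critical case, take $A=\sqrt2$ and reception probabilities $(0.6,0.5)$. Then $\kappa_2\approx1.32$. The expected covariance is bounded, but the estimation regret grows polynomially, with exponent $2-\kappa_2\approx0.68$.

\section{Conclusion}\label{sec:concl}
For TS, OBS and SBS, a stabilizing best channel gives logarithmic realized regret with an explicit constant, whereas the growth of the expected regret is decided by the worst channel. An arbitrarily small expected number of duplicated slots restores stability and the logarithmic bound in the mean. When $\theta_M=\theta_c$, two borderline questions remain, for which our results give only the growth exponent: boundedness of the expected covariance at $\kappa_M=2d-1$, and the precise order of the regret at $\kappa_M=2d$.

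\begin{thebibliography}{99}
\bibitem{LQL} A. S. Leong, D. E. Quevedo, and W. Liu, ``Stability enforced bandit algorithms for channel selection in remote state estimation of Gauss-Markov processes,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023. Numbering refers to arXiv:2205.09923.
\bibitem{Fatale} S. Fatale, K. Bhandari, U. Narula, S. Moharir, and M. K. Hanawal, ``Regret of age-of-information bandits,'' \emph{IEEE Trans. Commun.}, vol. 70, 2022.
\bibitem{May} B. C. May, N. Korda, A. Lee, and D. S. Leslie, ``Optimistic Bayesian sampling in contextual-bandit problems,'' \emph{J. Mach. Learn. Res.}, vol. 13, 2012.
\bibitem{KKM} E. Kaufmann, N. Korda, and R. Munos, ``Thompson sampling: An asymptotically optimal finite-time analysis,'' in \emph{Proc. ALT}, 2012.
\bibitem{AG} S. Agrawal and N. Goyal, ``Near-optimal regret bounds for Thompson sampling,'' \emph{J. ACM}, vol. 64, no. 5, 2017.
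\bibitem{FGtypical} L. Fan and P. W. Glynn, ``The typical behavior of bandit algorithms,'' arXiv:2210.05660.
\bibitem{Han} Q. Han, ``Thompson sampling: Precise arm-pull dynamics and adaptive inference,'' arXiv:2601.21131.
\bibitem{Limit} ``Limit laws for Beta-Bernoulli multi-armed bandits with Thompson sampling,'' arXiv:2612.47415.
\bibitem{FGfragile} L. Fan and P. W. Glynn, ``The fragility of optimized bandit algorithms,'' \emph{Oper. Res.}, doi:10.1287/opre.2023.0283; arXiv:2109.13595.
\bibitem{Williams} D. Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Struct. Algorithms}, vol. 30, 2007.
\bibitem{Wolff} R. W. Wolff, ``Poisson arrivals see time averages,'' \emph{Oper. Res.}, vol. 30, 1982.
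\end{thebibliography}

\end{document}
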